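# Fast Lempel-Ziv Prediction in O(z + polylog n) Words

Claude

*Autonomous unpublished manuscript*

## Abstract

A string of length $n$ with $z$ LZ77 phrases can be predicted online with $O(z\log n)$ mistakes. Kosoy's predictor keeps a state of $O(z)$ words, but spends $O(z\log^7 n)$ time on each symbol. Avnery's takes $O(\log z+\log\log n)$ time, but uses $O(z\log z\log n)$ words. We show that small space and fast updates are compatible, at the price of a polylogarithmic factor in the mistakes. Our main predictor is deterministic and accepts any alphabet of machine words. It uses $O(z+\operatorname{polylog} n)$ words including temporary storage, takes $\operatorname{polylog} n$ worst-case time per symbol, and makes $O(z\log^6 n)$ mistakes. For $\log^c n\le z\le n^{1-\varepsilon}$, with $c$ a sufficiently large constant, this space is optimal: deterministic predictors with $z\,n^{o(1)}$ mistakes need $\Omega(z\log n)$ bits in the worst case. A second predictor runs in Avnery's time bound, uses $O(z\log\log n\log^* n+\operatorname{polylog} n)$ words, and makes $z\operatorname{polylog} n$ mistakes.

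**Keywords:** online learning, sequence prediction, mistake bounds, Lempel-Ziv factorization, space complexity, compressed data structures

## 1 Introduction

An online predictor guesses each symbol of a sequence before seeing it. We judge it by its mistakes, its time per symbol, and its memory. When the sequence has a short description, we would like the memory to be about the size of that description, and the time per symbol to be much smaller still.

Kosoy (2026a) studies this question when the description is the LZ77 factorization. For a string of length $n$ with $z$ phrases, her Lempel-Ziv Plurality predictor (LZP) makes $O(z\log n)$ mistakes. Its state is the factorization itself, which takes $O(z)$ words, but it rebuilds an index from this state in every round. Avnery (2026) reduces the time to $O(\log z+\log\log n)$ by maintaining a run-length Burrows-Wheeler transform. The space bound then grows to $O(z\log z\log n)$ words, and that paper ends by asking whether the gap can be closed without a loss of speed.

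There is a reason to expect some gap. After a mistake, a Lempel-Ziv predictor must move at once to another place in the history and resume copying from there. This resembles random access, and fast random access in $O(z)$ words is a well-known open problem (Boneh and Gawrychowski, 2026; Duyster and Kociumaka, 2026). The predictor also cannot wait for a search to finish, since every round of waiting may cost a mistake.

Our first result is that fast prediction does not need the extra space. We give a deterministic predictor with $O(z+\operatorname{polylog} n)$ words and polylogarithmic worst-case time. It makes $O(\log^6 n)$ mistakes on every stretch of the input that has occurred before, and hence $O(z\log^6 n)$ in total (Theorem 13).

The predictor never uses random access. It reads the history through cursors that move one position at a time, and parks $O(z+\log n)$ of them at chosen points. We choose the points so that every repeated string can be assembled from polylogarithmically many stretches that begin at them. We also show how to keep the right stretches among a small set of candidates, without knowing in advance which they are.

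Our second result lowers the time to $O(\log z+\log\log n)$. It costs a factor $O(\log\log n\log^* n)$ in space and a further polylogarithmic factor in mistakes (Theorem 14). Our third result shows that $\Omega(z)$ words are necessary for $z\le n^{1-\varepsilon}$, whatever the running time (Theorem 15).

We thus close the space gap for polylogarithmic time, up to an additive polylogarithmic term, and nearly close it for Avnery's time bound. We do not retain the $O(z\log n)$ mistake bound. Both predictors are still statistically efficient in Kosoy's sense.

**Table 1.** Deterministic predictors, with words of $\Theta(\log n)$ bits and worst-case times. The first row assumes a constant alphabet and omits temporary storage. The last row holds for $z\le n^{1-\varepsilon}$.

| Predictor | Time per symbol | Space (words) | Mistakes |
|---|---|---|---|
| LZP (Kosoy) | $O(z\log^7 n)$ | $O(z)$ | $O(z\log n)$ |
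| RLBWT-LZM (Avnery) | $O(\log z+\log\log n)$ | $O(z\log z\log n)$ | $O(z\log n)$ |
| Theorem 13 | $\operatorname{polylog} n$ | $O(z+\operatorname{polylog} n)$ | $O(z\log^6 n)$ |
| Theorem 14 | $O(\log z+\log\log n)$ | $O(z\log\log n\log^* n+\operatorname{polylog} n)$ | $z\operatorname{polylog} n$ |
| Lower bound (Theorem 15) | any | $\Omega(z)$ | $z\,n^{o(1)}$ |

### 1.1 Related Work

Feder, Merhav and Gutman (1992) predict individual sequences with LZ78 and bound the asymptotic error rate. Finite mistake bounds in terms of repetitiveness are due to Kosoy (2026a,b,c). The work closest to ours is Avnery (2026).

Balanced grammars give fast access to a text in $O(z\log(n/z))$ words (Rytter, 2003). Gagie et al. (2014) add *bookmarks* to a random-access structure to extract quickly near chosen positions. Bille et al. (2020) extract substrings in $O(z)$ words, but pay an additive $O(z\log(n/z))$ time for a batch of them. Kosolobov (2026) builds an index in one pass in $O(\delta\log(n/\delta))$ words, where $\delta\le z$ is the substring complexity. That bound can exceed $z$ by a logarithmic factor. These works do not give mistake bounds.

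We use several known techniques:

- The parsing of Section 2.4 combines deterministic coin tossing (Cole and Vishkin, 1986; Mehlhorn et al., 1997) with length thresholds, as in Birenzwige et al. (2020) and Kosolobov (2026).
- Searching with two tries and a grid goes back to Kärkkäinen and Ukkonen (1996). Trying only a few splits of the pattern is as in Christiansen et al. (2021). They keep grid points for all grammar rules, while we keep $O(1)$ per phrase.
- Our cursors combine Euler-tour trees (Henzinger and King, 1999) with a permutation stored by its runs, as is done for the run-length BWT (Nishimoto and Tabei, 2021).
- Background rebuilding follows Overmars and van Leeuwen (1981), and Lemma 1 is a simple case of tracking the best expert (Herbster and Warmuth, 1998).

## 2 Setting

We fix the model and collect two standard tools. The proofs for this section are in Appendix A.

### 2.1 Notation and Model of Computation

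Positions start at zero. We write $U[i:j]$ for the substring on the interval $[i,j)$, and abbreviate $U[:j]=U[0:j]$ and $U[i:]=U[i:|U|]$. Logarithms are binary. The input is $x$, with $n=|x|\ge2$.

We work in the word RAM of Avnery (2026), with word size $w=\Theta(\log n)$. Any word may be a symbol. The predictor knows $w$, but not $n$, $z$ or the alphabet. All algorithms are deterministic, all time bounds are worst-case, and space includes temporary storage. We write $\tilde O(m)$ for $m\,w^{O(1)}$.

We use the following fact about periods.

> **(F)** If $U$ has period $q$, and a prefix of $U$ of length at least $q+q'$ has period $q'$, then $U$ has period $q'$.

Indeed, for $i$ beyond that prefix, induction gives $U[i]=U[i-q]=U[i-q-q']=U[i-q']$.

### 2.2 The Prediction Protocol

In round $t$, the predictor computes a guess from its state, sees $x[t]$, and updates its state. *Time $t$* is the start of round $t$.

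Our predictors run a *panel* of $N$ slots, each of which makes a guess in every round. An unused slot guesses the symbol $0$. An interval of rounds is *easy* if it is a single round, or if one slot is right throughout it. The *cost* of a set of rounds is the least number of easy intervals that cover it. Cost is subadditive.

**Lemma 1 (Combining guesses).** With $O(N)$ words and $O(N\log N)$ time per round, one can combine $N\ge2$ slots so that every interval of rounds of cost $C$ has at most $(C+1)(\log N+1)$ mistakes.

### 2.3 Lempel-Ziv Factorization and New Intervals

A nonempty interval $[s,e)$ is *new* if $x[s:e]$ has no occurrence that starts before $s$. Equivalently, it is the leftmost occurrence of its content. Every interval that contains a new interval is new.

The LZ77 factorization cuts $x$ from left to right. Each phrase is either the first occurrence of a symbol, called a *literal*, or the longest interval starting at the current position that is not new. A phrase may overlap its source. The number of phrases is $z=z(x)$. No partition into single symbols and intervals that are not new has fewer parts.

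### 2.4 Locally Consistent Parsing

A *parsing* of a string $U$ is a chain of sets
$$\{0,\dots,|U|\}=A_0\supseteq A_1\supseteq A_2\supseteq\cdots$$
that equals $\{0,|U|\}$ after $O(w)$ levels. The intervals between consecutive elements of $A_h$ are the *level-$h$ blocks*. The distinct blocks form a tree under inclusion.

Let $\tau_h=2^{\lfloor h/4\rfloor}$. The *weight* $\rho_U(a)$ is $\tau_h$ for the largest $h$ with $a\in A_h$, and both ends of $U$ have infinite weight. For a power of two $\tau$, the *$\tau$-blocks* are the blocks of level $4\log\tau$. Their ends are exactly the positions of weight at least $\tau$.

**Lemma 2 (Parsing).** There are an integer $2\le\lambda=O(\log^* w)$ and a parsing of every string with the following properties.

1. A block that is not a leaf has two children, or has children that are all equal as strings. No block is longer than the weight of either of its ends.
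2. Two adjacent $\tau$-blocks have total length more than $\tau/2$. A $\tau$-block longer than $\tau$ has equal children, of length at most $\tau/2$.
3. Whether $a\in A_h$ depends only on $U[a-\lambda\tau_h:a+\lambda\tau_h]$, where positions outside $U$ count as blanks.
4. Using pointers into $U$ that can be copied and moved by one position, the blocks of any level can be listed in order in $\tilde O(|U|)$ time and $\tilde O(1)$ space. Each block comes with pointers to its ends and to the end of its first child.

An offset $0\le a\le|W|$ is a *$\kappa$-cut* of a string $W$ if $\min\{a,|W|-a\}\le\kappa\rho_W(a)$. This notion does not depend on the context in which $W$ occurs.

**Lemma 3 (Cuts).** Let $2\lambda\le\kappa=\tilde O(1)$. A string $W$ has $O(\kappa w)$ $\kappa$-cuts, which can be listed in $\tilde O(|W|)$ time and $\tilde O(1)$ space. If $W$ occurs at position $s$ of $U$, then $a$ is a $\kappa$-cut of $W$ if and only if $\min\{a,|W|-a\}\le\kappa\rho_U(s+a)$.

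Throughout, $\Lambda=8\lambda w$.

## 3 Indexing the History in Linear Space

This section builds the data structure on which the predictors run. Its proofs are in Appendix B.

### 3.1 Cursors

A *cursor* refers to a position of the history $x[:t]$ and knows that position. It can read its symbol, move one step in either direction, be copied, or be deleted.

We represent the history by an ordered *copy forest* on $\{0,\dots,t-1\}$. A position $p$ is either a root, which stores its symbol, or has a parent $\pi(p)<p$ with $x[\pi(p)]=x[p]$. The *tour* lists the tokens $p^{\rm in}$ and $p^{\rm out}$ in depth-first order. Let $\psi$ send each token of $p$ to the same token of $(p+1)\bmod t$. A *run* is a maximal stretch of the tour that $\psi$ maps, in order, onto a stretch of the tour.

The forest changes in two ways. *Append* adds position $t$ as the last root. *Attach* receives cursors to $q<p$ with $x[q]=x[p]$, and makes $p$, together with its subtree, the first child of $q$.

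**Lemma 4 (Cursors).** Cursor operations, Append and Attach take $O(w)$ time each. The space is linear in the total number of runs, roots and cursors.

The number of runs is small when the parents come from a short factorization.

**Lemma 5 (Few runs).** Let $R$ be a set of positions such that:

- for $p\in R$, both $p$ and $p+1$ have parents, and $\pi(p+1)=\pi(p)+1$;
- whenever $p,p'\in R$ are siblings and $p$ precedes $p'$, the position $p+1$ precedes its sibling $p'+1$.

If $b$ positions lie outside $R$, then there are $O(b)$ runs and roots.

### 3.2 The Index of a Segment

A *segment* is an interval $G$ of the history whose length is a power of two, at least $2$. We parse its content as a separate string, and write $\rho_G$ for the weights, indexed by positions of $x$. The word "new" always refers to the whole of $x$.

The *cap* of $G$ is $\max\{1,|G|/4\}$. We cut $G$ greedily into *pieces*. Each piece is a literal, or the longest interval from the current position that stays in $G$, is not new, and is no longer than the cap. Let $k_G$ be the number of pieces.

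If a piece shorter than the cap starts in an LZ77 phrase, it reaches the end of that phrase or of $G$. Hence
$$k_G\le 4+\text{(the number of phrases that meet }G).\tag{1}$$
Every new interval inside $G$ contains a piece start, since otherwise it lies within a piece that is not new.

The *suffix* of a position $a\in G$ runs from $a$ to the end of $G$, and its *prefix* runs from the start of $G$ to $a$. The *points* of $G$ are of two kinds.

- **Boundary points.** For every piece start $p$, let $B(p)$ be the smallest block containing $p$ that is new or longer than the cap. We take both ends of $B(p)$ and the end of its first child, whenever these exist and lie in $G$.
- **Samples.** Let $L$ be a power of two with $8\le L\le|G|$. Consider the $(L/4)$-blocks that meet $[p-L,p+L]$ for some piece start $p$. Let $F_{G,L}$ consist of their left ends and the ends of their first children. We sort $F_{G,L}$ lexicographically by suffix and take every $w$-th element.

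By Lemma 2(2), $|F_{G,L}|=O(k_G)$. There are at most $w$ values of $L$, so $G$ has $O(k_G)$ points. The boundary points suffice for searching. The samples are used only for prediction.

**Lemma 6 (Points).** Every new interval $[s,e)\subseteq G$ contains a point $v$ such that $v-s\le4\rho_G(v)$, or such that a new interval of length at most $\rho_G(v)$ starts at $v$.

The *index* of $G$ consists of:

- the pieces, with cursors to their sources, and a cursor at every point;
- a compacted *forward trie* of the suffixes of the points, and a compacted *backward trie* of their reversed prefixes;
- a grid that, given a node of each trie, returns the leftmost point below both.

Each trie edge stores its length and a cursor to its label. Each node stores the range of points below it, and its children in a search tree.

A family $\mathcal G$ of $O(w)$ indexed segments *covers* a string $W$ if the leftmost occurrence of every nonempty substring of $W$ lies in some segment of $\mathcal G$.

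**Lemma 7 (Search).** Given $\mathcal G$ and a cursor to a string $W$, a procedure $\mathrm{Find}(W)$ runs in $\tilde O(|W|)$ time and $\tilde O(1)$ space. If $\mathcal G$ covers $W$, it returns a cursor to the leftmost occurrence of $W$.

**Lemma 8 (Construction).** Suppose that we have a cursor into $G$, and that Find is correct on all substrings of $G$ no longer than the cap. Then the index of $G$ can be built in $\tilde O(|G|)$ time and $O(k_G)+\tilde O(1)$ words.

### 3.3 Maintaining the Indexes

We cover recent text by short segments and old text by long ones. For $i,j\ge0$, let
$$G_{j,i}=[\,i2^j,(i+2)2^j\,).$$
Its index is built in the background during rounds $[(i+4)2^j,(i+5)2^j)$. It is then available until time $(i+12)2^j$, and is freed during the next $2^j$ rounds.

The pieces also keep the copy forest small. Each symbol enters as a root. At time $t$, for $j=0,1,\dots$ in this order, we consider $p=t-5\cdot2^j$ if it is nonnegative. Unless $p$ is a literal, we attach it to the corresponding position in the source of its piece in $G_{j,\lfloor p/2^j\rfloor}$.

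**Theorem 9 (Online index).** This schedule takes $\tilde O(1)$ time per round and $O(z)+\tilde O(1)$ words, plus $O(1)$ words per additional cursor. For every time $t$ and power of two $L$, it provides a family $\mathcal G(t,L)$ of $O(w)$ segments whose indexes are available during rounds $[t,t+2L)$. Every interval $[s,s+L)$ with $0\le s\le t-5L$ lies in one of them.

## 4 Lempel-Ziv Prediction with Cursors

A search for a context of length $m$ takes $\tilde O(m)$ time, which is too slow to be a response to a mistake. We therefore prepare a small set of candidate continuations at all times. Proofs not given here are in Appendix C.

### 4.1 Trackers

Let $L\ge8$ be a power of two, and let $t_0\ge5L$ be a multiple of $L/2$. For every such pair we run a *tracker* on the window $W=x[t_0:t_0+L]$, using $\mathcal G=\mathcal G(t_0,L)$. We describe it in local time, so that in round $m$ it guesses $W[m]$. At the end of the window it is discarded, together with its unfinished jobs.

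> **Algorithm 1: Tracker for a window $W$**
>
> **Walkers.** At each time $a$, and for each $G\in\mathcal G$, start a *walker* $(a,G)$ at the root of the forward trie of $G$. It reads $W[a],W[a+1],\dots$ down the trie, and is deleted if it falls off. It always guesses a next symbol with the most points below it, and keeps one slot for its lifetime.
>
> **Jobs.** For each power of two $u\le L$ and each positive multiple $g$ of $u$, let $g'=\max\{0,g-4u\}$ and $V=W[g':g]$. During rounds $[g,g+u)$, run the following job $(u,g)$.
>
> 1. *Prune.* Delete every walker $(a,G)$ with $g'\le a\le g$ for which $a-g'$ is not a $\Lambda$-cut of $V$.
> 2. *Search.* Run $\mathrm{Find}(V)$. If it returns an occurrence $d>L$ positions before the current one, prepare a *follower*. In each round $m\in[g+u,g+2u)$, the follower guesses $x[t_0+m-d]$. All followers with the same $u$ share a slot.

**Lemma 10 (Walkers).** A tracker uses $\tilde O(1)$ slots, words, and time per round. Each walker makes $O(w)$ wrong guesses. If $W[:m]$ occurs at $s$ inside $G\in\mathcal G$, and $0\le a\le m$ satisfies $\min\{a,m-a\}\le\Lambda\rho_G(s+a)$, then the walker $(a,G)$ is not pruned by time $m$.

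Call the window *old* if $W$ occurs at a position at most $t_0-5L$. Then the leftmost occurrence of each substring of $W$ ends by $t_0-4L$, so $\mathcal G$ covers $W$ by Theorem 9.

As soon as an occurrence becomes the leftmost one that agrees with the window so far, the tracker can follow it. A walker does so first, and the followers take over before that walker is pruned.

**Lemma 11 (One source).** Let the window be old and let $[s,s+L)\subseteq G\in\mathcal G$. Suppose that $[s,s+m_1)$ is new and that $W[:m_2]$ occurs at $s$, where $m_1\le m_2\le L$. Then the rounds $[m_1,m_2)$ have cost $O(w)$.

The leftmost occurrence may change very many times within one window. The samples deal with this. When many sources lie ahead, one of their common prefixes continues into a sampled suffix, and a single walker passes all the earlier changes.

**Lemma 12 (Old windows).** The second half of an old window has cost $O(\lambda w^4)$.

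### 4.2 Main Results

**Theorem 13 (Linear space).** There is a deterministic predictor, for any alphabet of machine words, that uses $O(z+\operatorname{polylog} n)$ words and $\operatorname{polylog} n$ worst-case time per round. It makes $O(\log^6 n)$ mistakes in every interval that is not new, and $O(z\log^6 n)$ mistakes in total.

*Proof.* Run the structure of Theorem 9 and all trackers, and combine their slots by Lemma 1. At most two trackers of each length are active at once. The time and space bounds therefore follow from Lemma 10, and $N=\tilde O(1)$.

Let $[b,e)$ be an interval that is not new. Call a dyadic interval $[t_0+L/2,t_0+L)$ *good* if $L\ge8$ and $[t_0-5L,t_0+L)\subseteq[b,e)$. The leftmost occurrence of its window is new, so it is not inside $[b,e)$. It therefore starts before $b$, and the window is old.

For each length at least $4$, only $O(1)$ dyadic intervals meet $[b,e)$ and are not good. The parent of a maximal good interval is one of these. So $[b,e)$ is covered by $O(w)$ good intervals and $O(1)$ single rounds. By Lemma 12 its cost is $O(\lambda w^5)$, and by Lemma 1 it has $O(\lambda w^5\log w)=O(w^6)$ mistakes. Finally, every phrase is a literal or is not new. ∎

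To reduce the time, we name the $\theta$-blocks of the input for a polylogarithmic $\theta$, and run this predictor on the names. Its work on one name is then spread over many rounds.

**Theorem 14 (Logarithmic time).** There is a deterministic predictor, for any alphabet of machine words, with $O(\log z+\log\log n)$ worst-case time per round. It uses $O(z\log\log n\log^* n+\operatorname{polylog} n)$ words and makes $z\operatorname{polylog} n$ mistakes.

An encoding argument gives the lower bound.

**Theorem 15 (Lower bound).** Fix $\varepsilon>0$, and consider a deterministic predictor that makes at most $z(x)\,n^{o(1)}$ mistakes on every binary string $x$ of length $n$. For all large $n$ and all $4\le Z\le n^{1-\varepsilon}$, there is such a string with $z(x)\le Z$ on which the state reaches $\Omega(Z\log n)$ bits. The implied constant depends only on $\varepsilon$.

## 5 Discussion and Future Work

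For a suitable constant $c$ and $\log^c n\le z\le n^{1-\varepsilon}$, Theorems 13 and 15 determine the memory needed for deterministic, statistically efficient prediction. It is $\Theta(z\log n)$ bits, whether the time per symbol is unlimited or polylogarithmic. For smaller $z$, the additive term in Theorem 13 dominates. In that range Kosoy's implementation already has polylogarithmic time and a persistent state of $O(z)$ words.

We have not optimized the polylogarithmic factors, and the construction is not meant to be practical. The main remaining question concerns mistakes.

**Open Problem.** Can a predictor with $O(z+\operatorname{polylog} n)$ words and polylogarithmic worst-case time make only $O(z\log n)$ mistakes?

LZP applies one halving argument to a whole phrase, while our trackers start afresh at every scale. One route to the sharper bound would be to maintain occurrence counts for the whole current phrase, in real time and linear space.

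## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** Keep a set of trusted slots, initially all of them. Predict a plurality guess of the trusted slots, and then remove those that were wrong. When none remain, end the current *phase* and trust all slots again.

A mistake at least halves the trusted set, so a phase has at most $\log N+1$ mistakes. No slot is right throughout a completed phase, so an easy interval contains the last round of at most one phase. An interval of cost $C$ therefore meets at most $C+1$ phases. ∎

**Proof of Lemma 2.** Call a level-$h$ block *active* if its length is at most $\tau_h$. To obtain level $h+1$, first merge each maximal sequence of two or more equal active blocks. The active blocks not involved in these merges form paths in which neighbors differ. Merge the pairs of a maximal matching of these paths.

We choose the matching by deterministic coin tossing. Encode each block by its length followed by its symbols. Color it by the first bit index at which it differs from its right neighbor on the path, together with its own bit at that index. The last block of a path gets a special color. This is a proper coloring with $O(w)$-bit colors. Repeating the step $O(\log^* w)$ times leaves $O(1)$ colors (Cole and Vishkin, 1986). We then go through the colors in order, matching each block to its right neighbor if both are still free. Every decision depends on $O(\log^* w)$ consecutive active blocks.

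(1) The form of the children follows from the construction. Let $a$ be an interior end of a block $B$, and let $h$ be the last level with $a\in A_h$. The two level-$h$ blocks next to $a$ are merged, so both have length at most $\tau_h=\rho_U(a)$. One of them contains $B$.

(2) We prove the first claim by induction. It is clear for $\tau=1$. Assume it for $\tau$, and suppose that two adjacent $2\tau$-blocks each have length at most $\tau$. All blocks inside them are active during the four steps with threshold $\tau$.

No step leaves two adjacent active blocks both unmerged. So $k$ consecutive blocks after a step come from at least $k+\lfloor k/2\rfloor$ blocks before it. Going back four steps gives $2,3,4,6,9$ blocks. But nine $\tau$-blocks have total length more than $2\tau$, a contradiction. Hence one of the two $2\tau$-blocks is longer than $\tau$, which proves the claim for $2\tau$. It also follows that a single block remains after $O(w)$ levels.

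For the second claim, the children of a $\tau$-block were merged at a threshold of at most $\tau/2$. If the block is longer than $\tau$, it has more than two children, so they are equal.

(3) Membership in $A_{h+1}$ is determined by $A_h$ and the symbols within distance $O(\tau_h\log^* w)$. These radii add up over the levels, and $\sum_{h'<h}\tau_{h'}=O(\tau_h)$.

(4) Run one streaming procedure per level. Each holds pointers to $O(\lambda)$ blocks of the level below, and to the start and first child of the block under construction. Comparing two neighbors takes time linear in the shorter one. Each level thus takes $\tilde O(|U|)$ time. ∎

**Proof of Lemma 3.** The cuts are the positions that, for some power of two $\tau$, have weight at least $\tau$ and lie within distance $\kappa\tau$ of an end. There are $O(\kappa)$ of them for each $\tau$ by Lemma 2(2), and Lemma 2(4) lists them.

Let $d=\min\{a,|W|-a\}$, and let $\tau\ge1$ be the least power of two with $\kappa\tau\ge d$. The two conditions say that $\rho_W(a)\ge\tau$ and that $\rho_U(s+a)\ge\tau$. If $\tau=1$, both hold. Otherwise $\lambda\tau\le\kappa\tau/2<d$, and they are equivalent by Lemma 2(3). ∎

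## Appendix B. Proofs for Section 3

We store all structures in constant-size records taken from a free list. Arrays are simulated by balanced trees, which changes only polylogarithmic factors in the time.

**Proof of Lemma 4.** Identify tokens with their ranks in the tour. We keep the run lengths in two balanced trees with subtree sums, supporting split and join. One orders the runs as they appear in the tour, and the other orders their images. Corresponding nodes are linked. This evaluates $\psi$ and $\psi^{-1}$ on a rank in $O(w)$ time.

A third tree marks the two tokens of every cursor and stores the gaps between consecutive marks. A fourth does the same for the roots. To move a cursor, compute the ranks of its marks, apply $\psi^{\pm1}$, and move the marks. To read a symbol, find the root whose tokens enclose those of the cursor. We always keep cursors at the first and last positions.

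Attach moves the stretch from $p^{\rm in}$ to $p^{\rm out}$ to just after $q^{\rm in}$. Here $q$ is not a descendant of $p$, because $q<p$. The move cuts the tour in three places. We split $O(1)$ runs so that no run and no image crosses a cut, and perform the same move in all four trees. We remove the root marks of $p$ if it had any. We then join runs that are consecutive in both of the first two trees. Only the $O(1)$ changed or split places need checking.

Append adds two tokens and redefines $\psi$ on $O(1)$ tokens, and is handled in the same way. ∎

**Proof of Lemma 5.** Roots lie outside $R$, so there are at most $b$ of them. It remains to count adjacent pairs of tokens whose images are not adjacent in the same order. Fewer than $b$ pairs lie between two trees.

Every other pair corresponds to two consecutive entries in the *list* of some position $v$. This list consists of $v^{\rm in}$, the children of $v$ in order, and $v^{\rm out}$. The last position has no children and contributes one pair.

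For any other $v$, shift its list by one. By the assumptions on $R$, we obtain the list of $v+1$ in two steps. We delete the shifted children that came from outside $R$, and we insert the children $q$ of $v+1$ with $q-1\notin R$. A deletion destroys at most two consecutive pairs, and an insertion at most one. Over all $v$, there are at most $b$ deletions and $b$ insertions. ∎

**Proof of Lemma 6.** Let $p\in[s,e)$ be a piece start, and write $B=B(p)=[b,b')$. Each case uses Lemma 2(1).

*Case $b\ge s$.* Take $v=b$. If $B$ is new, the second alternative holds. Otherwise $|B|>|G|/4$, so $v-s\le4|B|\le4\rho_G(v)$.

*Case $b<s$ and $b'<e$.* Take $v=b'$. Then $0<v-s\le|B|\le\rho_G(v)$.

*Case $b<s$ and $b'\ge e$.* Here $B$ is not a leaf. Let $v$ be the end of its first child. The child containing $p$ is not new, by the choice of $B$, so it does not contain $[s,e)$. Some boundary between children therefore lies in $(s,e)$. If there are two children, this boundary is $v$. Otherwise the children are equal, and $s<v$, since if not we could shift $[s,e)$ left by the length of one child. In both cases $s<v<e$ and $v-s\le v-b\le\rho_G(v)$. ∎

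**Proof of Lemma 7.** We keep a search tree of the distinct symbols seen so far, with cursors to their first occurrences. It has at most $z$ entries, and answers the case $|W|=1$ without using $\mathcal G$. For $m=|W|\ge2$, we collect occurrences in two ways and return the leftmost one found.

1. For every $\Lambda$-cut $a$ of $W$ and every $G\in\mathcal G$, read $W[a:]$ down the forward trie and the reverse of $W[:a]$ down the backward trie. If both walks succeed, query the grid. A resulting point $v$ gives an occurrence at $v-a$.
2. Recurse on the prefix and on the suffix of $W$ of length $\lceil m/2\rceil+\lfloor m/(2\Lambda)\rfloor$. Test by direct comparison whether each result extends to an occurrence of $W$.

A call takes $\tilde O(m)$ time apart from its recursive calls. The depth is $O(w)$. The strings at depth $d$ have total length $O(m(1+1/\Lambda)^d)=O(m)$. This gives the time and space bounds.

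For correctness, let $[s,s+m)\subseteq G$ be the leftmost occurrence, and let $v=s+a$ be the point from Lemma 6. If $\min\{a,m-a\}\le\Lambda\rho_G(v)$, then $a$ is a $\Lambda$-cut by Lemma 3, and step 1 finds $s$.

Otherwise the first alternative of Lemma 6 fails. So a new interval starts at $v$ whose length is at most
$$\rho_G(v)<\min\{a,m-a\}/\Lambda\le m/(2\Lambda).$$
It lies inside $[s,s+m)$, and hence inside one of the two overlapping parts used in step 2. That part is new, so by induction the recursive call returns it. Step 2 then finds $s$. ∎

**Proof of Lemma 8.** *Pieces and points.* We find each piece by doubling and binary search on its length. This takes $O(w)$ calls to Find, on strings at most twice as long as the piece and no longer than the cap.

To obtain the blocks $B(p)$, list each level in turn and call Find on every block no longer than the cap. These blocks have total length $O(w|G|)$. We produce the sets $F_{G,L}$ one at a time. Each is sorted by building a temporary trie of its suffixes, and only its samples are kept.

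*Tries.* Each piece contains $O(1)$ elements of a given $F_{G,L}$, because they come from $(L/4)$-blocks within distance $L$ of one of its ends. It contains $O(w)$ boundary points, because those in its interior come from blocks that contain its start or the next piece start. So each piece contains $O(w)$ points.

Insert positions into a trie from left to right, walking down from the root and leaving cursors where the path branches. The part matched while inserting $v$ is an interval with an end at $v$. It is not new, since it also occurs next to an earlier position.

A piece shorter than the cap, together with the next symbol of $G$, is new. At most four pieces reach the cap. So an interval of $G$ that is not new meets at most six pieces. Charge the insertion of $v$ to the lengths of the $O(1)$ pieces nearest to $v$. Each piece is charged $O(w)$ times, and a trie is built in $\tilde O(|G|)$ time.

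*Grid.* Let $k=O(k_G)$ be the number of points. List their backward ranks in forward order, and store this sequence in a wavelet tree (Grossi et al., 2003). It has $O(\log k)$ levels of $k$ bits. On each level, group the entries into consecutive groups of $w$. Keep a range-minimum tree over the leftmost text positions of the groups. The total is $O(k)$ words, and it can be built level by level in $O(k)$ words and $\tilde O(k)$ time.

A query splits into $O(w)$ ranges within levels. Each range consists of whole groups and fewer than $2w$ other entries. We identify those entries by following them to the leaves. A query thus takes $\tilde O(1)$ time. ∎

**Proof of Theorem 9.** *Coverage.* Let $\mathcal G(t,L)$ consist of the segments $G_{j,i}$ with $2^j\ge L$ and
$$(i+5)2^j\le t<(i+10)2^j.$$
There are at most five for each $j$, and all are available until time $t+2L$.

Given $0\le s\le t-5L$, take the largest $j$ with $(\lfloor s/2^j\rfloor+5)2^j\le t$, and let $i=\lfloor s/2^j\rfloor$. Then $2^j\ge L$, so $[s,s+L)\subseteq G_{j,i}$. By maximality, $t<(\lfloor i/2\rfloor+5)2^{j+1}\le(i+10)2^j$. Hence $G_{j,i}\in\mathcal G(t,L)$.

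*Construction.* For $j=0$, Lemma 8 searches only for single symbols. For $j\ge1$, we build $G_{j,i}$ using $\mathcal G((i+4)2^j,2^{j-1})$. This family remains available for the required $2^j$ rounds. Every interval of length at most $2^{j-1}$ that ends by $(i+2)2^j$ lies in one of its segments. So it covers all the required strings, and all indexes are correct by induction on time.

For each $j$, one construction runs at a time, at $\tilde O(1)$ steps per round. Background work is interrupted only between cursor operations. The attachments for a given $j$ use two cursors that advance by one position per round. At the start of a piece, the source cursor is copied from the index.

*Space of the indexes.* If $G_{j,i}$ occupies memory at time $t$ and contains $p$, then $2\cdot2^j<t-p\le13\cdot2^j$. So $O(w)$ segments occupy memory, and each position lies in $O(1)$ of them. By (1), they have $O(z+w)$ pieces in total. Their indexes, including those under construction, take $O(z)+\tilde O(1)$ words.

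*Space of the forest.* Consider the forest just after the attachments at time $t$. The *level* of $p\le t-5$ is the largest $j$ with $p\le t-5\cdot2^j$. The parent of $p$ is given by $G_{j,\lfloor p/2^j\rfloor}$, which is still in memory.

Let $R$ contain those $p$ for which $p$ and $p+1$ have the same level and get their parents from the same piece of the same segment. Only $O(z+w)$ positions lie outside $R$, and the first condition of Lemma 5 holds.

Siblings are ordered by their last attachment, latest first. For a position $p$ of level $j$, this took place at time $p+5\cdot2^j$, with ties ordered by $j$. Replacing $p\in R$ by $p+1$ adds one to this time and preserves $j$. So the second condition also holds, and there are $O(z+w)$ runs and roots. The $O(w)$ forest operations within a round add only $O(w)$ more. Lemma 4 gives the space bound. ∎

## Appendix C. Proofs for Section 4

At local time $m\ge2u$, the *current job of size $u$* is the job $(u,g)$ with $m-2u<g\le m-u$. It is complete, and its follower, if any, is in use.

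**Proof of Lemma 10.** Consider a walker of age $m-a\in[2u,4u)$. The current job of size $u$ satisfies $g'\le a\le g$, so $a-g'$ is a $\Lambda$-cut of its string. By Lemma 3, there are $O(\Lambda w)$ such offsets for each $u$. Hence there are $\tilde O(1)$ walkers.

A job takes $\tilde O(u)$ time, including moving cursors to $V$ and positioning its follower. This work is spread over $u$ rounds, and one job of each size runs at a time.

A wrong guess either makes a walker fall off the trie or at least halves the number of points below it. So there are $O(w)$ wrong guesses.

Finally, a job that can prune $(a,G)$ by time $m$ has $g'\le a\le g\le m$. Its string occurs at $s+g'$ in $G$, and
$$\min\{a-g',g-a\}\le\min\{a,m-a\}\le\Lambda\rho_G(s+a).$$
By Lemma 3, the job keeps the walker. ∎

**Proof of Lemma 11.** Let $v=s+a$ be the point that Lemma 6 gives for $[s,s+m_1)$. Then $a<m_1$, and $W[a:m_2]$ is a path in the forward trie of $G$. By Lemma 10, the walker $(a,G)$ is alive in every round $m\in[m_1,m_2)$ with $\min\{a,m-a\}\le\Lambda\rho_G(v)$. These rounds form an initial interval, which has cost $O(w)$.

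Consider a later round $m<m_2$. Then $a>\Lambda\rho_G(v)$, so by Lemma 6 there is a new interval $[v,v+\beta)$ with $\beta\le\rho_G(v)<(m-a)/\Lambda$.

Let $u$ be the least power of two with $5u\ge m-a$. Since $m-a>\Lambda>5$, we have $2u<\frac45(m-a)$. The current job of size $u$ satisfies
$$g'\le\max\{0,m-5u\}\le a,\qquad g>m-2u>a+\frac{m-a}{5}\ge a+\beta.$$
The occurrence of its string at $s+g'$ thus contains a new interval. It is therefore the leftmost occurrence, and Find returns it.

Since $s$ is the leftmost occurrence of a prefix of an old window, $t_0-s\ge5L$. So the follower exists, and it guesses $x[s+m]=W[m]$. As $m$ grows, $u$ never decreases and takes $O(w)$ values. The later rounds therefore also have cost $O(w)$. ∎

**Proof of Lemma 12.** For $L/2\le m\le L$, let $s_m$ be the start of the leftmost occurrence of $W[:m]$. The sequence $s_m$ is nondecreasing and at most $t_0-5L$. Call its distinct values *sources*. A source $s$ *owns* the interval $[m^-(s),m^+(s)]$ of those $m$ with $s_m=s$. For each source, fix a segment $G(s)\in\mathcal G$ containing $[s,s+L)$.

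*Assigning an offset to each source.* Let $m_0$ be the least $m\in[L/2,L]$ such that $W[:m]$ has no period at most $L/8$. Set $m_0=\infty$ if there is none. Fix a source $s$, and write $G=G(s)$ and $m=m^-(s)$. Put $\ell=m_0$ if $m\ge m_0$, and $\ell=L/2$ otherwise. We claim that there is an offset $a$ with
$$0<a<\ell\le m,\qquad s+a\in F_{G,L},\qquad a\le4\rho_G(s+a).\tag{2}$$

The new interval $[s,s+m)$ contains a piece start. So every $(L/4)$-block meeting $[s,s+\ell)$ contributes to $F_{G,L}$. If one of them starts in $(s,s+\ell)$, its left end satisfies (2), since it has weight at least $L/4$.

Otherwise $[s,s+\ell)$ lies in one $(L/4)$-block $[b,b')$. By Lemma 2(2), this block has equal children of some length $q'\le L/8$. So $W[:\ell]$ has period $q'$, which forces $m<m_0$. Then $W[:m]$ has a period $q\le L/8$, and by (F) it also has period $q'$.

If $s\ge b+q'$, then $W[:m]$ would also occur at $s-q'$, which is impossible. Hence $a=b+q'-s$ lies in $(0,q']$. The position $s+a$ is the end of the first child, and has weight at least $q'$. This proves (2).

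*Counting types.* Call $(a,G)$ the *type* of $s$. By (2) and Lemma 3, $a$ is a $2\lambda$-cut of $W[:L/2]$ or of $W[:m_0]$. There are $O(\lambda w)$ such offsets and $O(w)$ segments, so there are $O(\lambda w^2)$ types.

*The cost of one type.* Let $s^1<\dots<s^r$ be the sources of type $(a,G)$. By Lemma 11, the rounds owned by any one source have cost $O(w)$, where we cover the round $m^+$ separately. The last $\min\{r,w\}$ sources thus contribute $O(w^2)$.

Suppose that $r>w$, and let $\mu=m^+(s^{r-w})$. The string $W[:\mu]$ occurs inside $G$ at each of $s^{r-w},\dots,s^r$. So more than $w$ elements of $F_{G,L}$ have a suffix beginning with $W[a:\mu]$. All elements with this property are consecutive in the sorted order, and hence one of them is a sample. It follows that $W[a:\mu]$ is a path in the forward trie of $G$.

By (2) and Lemma 10, applied to the occurrence at $s^{r-w}$, the walker $(a,G)$ is not pruned by time $\mu$. The rounds $[a,\mu]$ therefore have cost $O(w)$. Since $a<m^-(s^1)$, they include all rounds owned by $s^1,\dots,s^{r-w}$.

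Each type contributes $O(w^2)$, and every round of the second half is owned by some source. The total cost is $O(\lambda w^4)$. ∎

**Proof of Theorem 14.** Let $\Pi$ be the predictor of Theorem 13. Its bounds were proved in terms of $w$, so they also apply to inputs shorter than $x$. Choose a power of two $\theta=w^{O(1)}$ that exceeds both $w^2$ and the time per round of $\Pi$. Call the $\theta$-blocks of $x$ *chunks*.

*Names.* We name all blocks up to level $4\log\theta$, using a search tree. The key of a leaf is its symbol. The key of a block with equal children is the name of a child and their number. Here we always use the name of the first child. The key of any other block is the pair of its children's names. A name determines the content of its block. Let $y$ be the sequence of chunk names.

Consider a level-$h$ block inside a copied phrase, at distance at least $\lambda\tau_h$ from both ends of the phrase. By Lemma 2(3), it has the same subtree, and so the same name, as the corresponding block of the source. By Lemma 2(2), only $O(\lambda z)$ blocks on each level are not of this kind. Hence there are $O(\lambda z\log w)$ names, and $z(y)=O(\lambda z)$. Let $M=O(\lambda z w^6)$ be the number of mistakes of $\Pi$ on $y$.

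*The algorithm.* Divide time into epochs of $E=\lambda\theta$ rounds, and keep the last $4E$ symbols in a plain buffer. During epoch $e\ge3$, do the following in the background.

1. Parse $x[(e-3)E:eE]$ up to level $4\log\theta$. By Lemma 2(3), the boundaries in its middle third agree with those of $x$. For $e=3$, so do those in its first third.
2. Name the blocks completed by these boundaries, keeping one unfinished block per level. Feed the $O(\lambda)$ completed chunks to $\Pi$.
3. Run $\Pi$ on its own predictions for $D=O(\lambda)$ further steps, where $D$ bounds the number of chunks meeting three consecutive epochs. Log its memory writes and undo them afterwards.
4. Place the predicted chunks after the last completed chunk, stopping if a name is invalid. Expand the part that falls in epoch $e+1$. This is the *forecast* for that epoch.
5. Compute the least period $q$ of $x[eE-\theta:eE]$.

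In epoch $e+1$, one slot follows the forecast and a second slot guesses $x[t-q]$ in round $t$. We combine them by Lemma 1.

*Resources.* Step 1 compares $O(E)$ symbols on each of $O(\log w)$ levels. By Lemma 2(2), these levels have $O(E)$ blocks in total, so coloring takes $O(E\log w)$ time and step 2 makes $O(E)$ search-tree operations. The calls to $\Pi$ take $O(\lambda\theta)=O(E)$ time. Steps 4 and 5 also take $O(E)$ time.

Spreading the work over the epoch gives $O(\log z+\log w)$ time per round. The space is $O(\lambda z\log w)+\tilde O(1)$ words.

*Mistakes.* Call a chunk *clean* if $\Pi$ predicts it and the preceding $D$ chunks correctly. There are $O(DM)$ other chunks. After the first four epochs, the forecast is right on every position of a clean chunk, since the run in step 3 reproduces $y$ up to that chunk.

Any chunk longer than $\theta$ has a period at most $\theta/2$, by Lemma 2(2). Once the string used in step 5 lies inside such a chunk, (F) shows that $q$ remains a period until the chunk ends. So the second slot is right on all of the chunk except possibly its first $3E$ positions. Every chunk therefore has cost $O(E)$.

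The whole input has cost $O(E(DM+1))=z\,w^{O(1)}$, and Lemma 1 gives the mistake bound. ∎

**Proof of Theorem 15.** Let $k=\lfloor(Z-1)/3\rfloor$ and $D=\lfloor n^{\varepsilon/2}\rfloor$. Consider the $D^k$ strings
$$u=0^{g_1}1\,0^{g_2}1\cdots0^{g_k}1,\qquad 0\le g_i<D,$$
and let $x$ be the prefix of length $n$ of $uuu\cdots$. Each $0^{g_i}1$ needs at most three phrases, and the rest of $x$ is one overlapping copy. So $z(x)\le3k+1\le Z$.

Since $|u|\le kD$, the string $x$ contains at least $n^{\varepsilon/2}$ complete copies of $u$. On one of them, the predictor makes at most $Z\,n^{o(1)-\varepsilon/2}=o(k)$ mistakes.

The state at the start of this copy, together with the offsets of these mistakes, determines $u$. We simulate the predictor, flip its guess at the listed offsets, and stop at the $k$-th occurrence of $1$. If the states on all these inputs have at most $S$ bits, it follows that
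$$D^k\le2^{S+1}(n+1)^{o(k)}.$$
Hence $S\ge(\varepsilon/2-o(1))\,k\log n=\Omega(Z\log n)$. ∎
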